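# Sharp Sample Complexity of Pooling in One Hidden Layer Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling turns the equivariant features of a group convolutional network into invariant predictions. For one hidden layer, Behboodi and Cesa proved a generalization bound of order $b_xM_1M_2/\sqrt m$ when the pooling is a generalized average and all nonlinearities are positively homogeneous. They asked whether the additional factors in their max pooling bounds can be removed. This paper extends their theorem to arbitrary Lipschitz activations and to every convex, positively homogeneous pooling. The pooling enters through one explicit factor, which depends on neither the sample size nor the numbers of channels. For averaging this factor is constant. For max pooling it is $\sqrt{\log(e|G|)}$, which is optimal for every finite group $G$. Without convexity, the optimal factor in the Rademacher complexity is $\log(e|G|)$. The bound for convex pooling also holds for general weight sharing and for local filters.

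## 1 Introduction

A group convolutional network [CW16] compares each filter with all transformed copies of its input and then pools the responses. The choice of pooling affects what the network can express. An average gives every response the same weight, whereas a maximum lets each input select its own transformation. It is natural to ask how many additional samples this freedom costs.

Behboodi and Cesa [BC24] studied networks with one hidden layer, inputs of norm at most $b_x$, and layers of norms at most $M_1$ and $M_2$. Their main result, Theorem 4.1, bounds the generalization error on $m$ samples by a term of order $b_xM_1M_2/\sqrt m$. It requires an average-type pooling and positively homogeneous nonlinearities. For max pooling with $c_1$ hidden channels, their bound has the additional factor $\sqrt{c_1\log(m|G|)}\,\log m$. They suggested that such dependencies come from the proof, and left their removal open.

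**Contributions.** Theorem 4.1 below replaces the average by any convex, positively homogeneous function, and drops the homogeneity of the scalar nonlinearities. For max pooling, it removes $c_1$ and every logarithm of $m$. Theorem 4.3 shows that the remaining factor $\sqrt{\log(e|G|)}$ is necessary for every finite group, which settles the question. Theorems 4.2 and 4.4 give matching bounds for poolings that are Lipschitz but need not be convex. Section 5 treats weight sharing and locality. The proofs are in the appendices.

**Notations.** Throughout, $G$ is a finite group, $n=|G|$, and $[m]=\{1,\dots,m\}$. The Euclidean norm is $\|\cdot\|$, the entrywise product is $\odot$, and $z^*$ is the nonincreasing rearrangement of $(|z_j|)_j$. Scalar functions act entrywise on vectors. The letters $C,c$ denote positive universal constants that may change from line to line. The test and training errors are $\mathcal L$ and $\hat{\mathcal L}$. The loss is 1-Lipschitz in the prediction and takes values in $[-1,1]$.

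## 2 Preliminaries

**Group convolution.** Inputs and filters belong to $\mathbb R^{G\times[c_0]}$. The maps $(T_gx)(g',a)=x(gg',a)$ form a group of orthogonal transformations, and group convolution is
$$w\circledast x=(\langle w,T_gx\rangle)_{g\in G}.$$
Inputs satisfy $\|x\|\le b_x$. As in [BC24], the hypothesis space is
$$\mathcal H=\Big\{x\mapsto\sum_{j=1}^{c_1}u_j\,P\big(\sigma(w_j\circledast x)\big):\ \|u\|\le M_1,\ \sum_j\|w_j\|^2\le M_2^2\Big\}.$$

**Pooling.** The pooling has the form
$$P(z)=\phi\big(Q(\rho(z))\big),$$
where $Q:\mathbb R^n\to\mathbb R$ is positively homogeneous. The scalar functions $\phi,\rho,\sigma$ are assumed only to be 1-Lipschitz and to vanish at zero. The main theorem of [BC24] concerns $Q(z)=\frac1n\sum_gz_g$ with positively homogeneous $\phi,\rho,\sigma$.

A *symmetric norm* is a norm $N$ on $\mathbb R^n$ that is invariant under permutations and sign changes, normalized by $N(\mathbf 1)=1$. It is monotone in the absolute values of the coordinates. Define its *width* by
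$$\omega(N)=N(\lambda),\qquad\lambda_j=\sqrt{\log(en/j)}.$$
Then $1\le\omega(N)\le\sqrt{\log(en)}$. Since $k!\ge(k/e)^k$,
$$\frac1k\sum_{j\le k}\lambda_j^2\le\log(e^2n/k).\tag{1}$$

**Rademacher complexity.** For a sample $\mathcal S=(x_1,\dots,x_m)$ and $\epsilon$ uniform on $\{\pm1\}^m$, let
$$\mathcal R_{\mathcal S}(\mathcal H)=\frac1m\,\mathbb E\sup_{h\in\mathcal H}\sum_i\epsilon_ih(x_i).$$
By [SB14, Theorem 26.5 and Lemma 26.9], with probability at least $1-\delta$ over an i.i.d. sample, every $h\in\mathcal H$ satisfies
$$\mathcal L(h)\le\hat{\mathcal L}(h)+2\mathcal R_{\mathcal S}(\mathcal H)+4\sqrt{2\log(4/\delta)/m}.\tag{2}$$

## 3 Related Works

**Generalization bounds for convolutional networks.** Apart from [BC24], the closest work is that of Vardi, Shamir and Srebro [VSS22]. For a single filter and an $\ell_\infty$-Lipschitz pooling over $n$ patches, their Theorem 7 gives the factor $\log m\sqrt{\log(mn)}$. Their Theorem 8 shows that max pooling can increase the sample complexity by a factor $\log n$. That result bounds the norm of each patch separately, so it does not cover group convolution with a bound on the whole input. Theorem 4.3 adapts their idea of encoding labels by a position.

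**Maxima of linear functions.** For a single filter, Maurer's vector contraction inequality [Mau16] avoids $\log m$ at the price of a factor $\sqrt n$. For the maximum of $n$ separate linear functions of norm at most one, Attias and Kontorovich [AK21, Theorem 6] record the bound $C\log(m/n)\sqrt{n\log n/m}$. They attribute it to Zhivotovskiy, building on work of Appert and Catoni. Section 5 removes the factor $\log(m/n)$.

**Generalization in generic neural networks.** The reduction to one channel is the peeling argument of [NTS15, GRS18]. The treatment of nonhomogeneous activations by covering their rescalings follows [VSS22]; see also [Sha26].

**Chaining and decompositions of measures.** Chaining with mutual information is developed in [AAV18, Liu25]. Lemma A.1 is a form of the optimality conditions of rate-distortion theory [Ber71], and is close to the decompositions in [Aus18, Eld20, EM22]. Sharing one squared norm among all scales is the idea behind Talagrand's ellipsoid theorem [Tal14]. Using one subgradient for all resamplings comes from the proof of the convex Poincaré inequality [BLM13]. The main new step here is the square function estimate in Lemma B.2.

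## 4 Sample Complexity Bounds for Equivariant Networks

**Theorem 4.1.** *Suppose that $Q$ is convex and that $Q\le N$ for a symmetric norm $N$. Then, for every sample,*
$$\mathcal R_{\mathcal S}(\mathcal H)\le C\,\omega(N)\,\frac{b_xM_1M_2}{\sqrt m}.$$
*Consequently, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$\mathcal L(h)\le\hat{\mathcal L}(h)+C\,\omega(N)\frac{b_xM_1M_2}{\sqrt m}+4\sqrt{\frac{2\log(4/\delta)}m}.$$

The proof, in Appendix B, approximates the filter that best fits the random signs at a sequence of scales. A covering argument pays for the worst group element separately at each scale, which produces factors of $\log m$. Convexity makes it possible to sum over the scales first and to pool afterwards.

**Average pooling.** For $N(z)=\frac1n\|z\|_1$, inequality (1) gives $\omega(N)\le\sqrt2$. This recovers the main theorem of [BC24] up to a universal constant. It also extends that theorem, with no logarithmic loss, to activations such as $\tanh$.

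**Max pooling.** For $Q(z)=\max_gz_g$, take $N=\|\cdot\|_\infty$. Then
$$\mathcal R_{\mathcal S}(\mathcal H)\le C\,b_xM_1M_2\sqrt{\frac{\log(e|G|)}m}.$$

**Intermediate poolings.** For the average of the $k$ largest responses, take $N(z)=\frac1k\sum_{j\le k}z_j^*$. By (1), its width is at most $\sqrt{\log(e^2n/k)}$. For $\ell_p$ pooling, take $Q=N=n^{-1/p}\|\cdot\|_p$ with $p\ge1$. Here $\omega(N)^p\le\int_0^1\log^{p/2}(e/t)\,dt\le e\,\Gamma(p/2+1)$, so $\omega(N)\le C\sqrt{\min\{p,\log(en)\}}$.

### 4.1 Bounds for Nonconvex Pooling

Some poolings, such as the median, are not convex. The group structure still gives a bound with no logarithm of $m$.

**Theorem 4.2.** *Suppose that $Q$ is 1-Lipschitz with respect to $\|\cdot\|_\infty$. Then, for every sample,*
$$\mathcal R_{\mathcal S}(\mathcal H)\le C\log(e|G|)\,\frac{b_xM_1M_2}{\sqrt m}.$$

The proof is in Appendix B.5.

### 4.2 Lower Bounds on the Rademacher Complexity

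In this subsection, $\sigma$ is the ReLU and $\phi,\rho$ are the identity. One hidden channel suffices. The proofs are in Appendix C.

**Theorem 4.3.** *Suppose that $Q$ agrees with a symmetric norm $N$ on nonnegative vectors. Let $G_0$ be a subgroup of $G$ and put $d=\lfloor\log_2([G:G_0]+1)\rfloor$. If $m\ge nd$ and $c_0>m$, there are inputs $x_1,\dots,x_m$ of norm at most $b_x$ and a number*
$$\tau\ge\tfrac13N(\mathbf 1_{G_0})\,b_xM_1M_2\sqrt{d/m}$$
*such that every vector in $\{0,\tau\}^m$ equals $(h(x_i))_i$ for some $h\in\mathcal H$. In particular, $\mathcal R_{\mathcal S}(\mathcal H)\ge\tau/2$.*

The trivial subgroup shows that the max pooling bound is optimal for every finite group, once $m\ge n\log_2(n+1)$ and there are enough input channels. Since the points are shattered, the factor cannot be avoided by a different proof of uniform convergence. Indeed, under the uniform distribution on $2m$ shattered points, some hypothesis vanishes on the training set and has mean at least half the gap $\tau$.

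If $n$ is a power of two, then $G$ has subgroups of every order dividing $n$. Choosing $k\le|G_0|<2k$ shows that the top-$k$ bound is optimal. Choosing the index $\min\{2^{\lfloor p\rfloor},n\}$ does the same for $\ell_p$ pooling.

**Theorem 4.4.** *For every group with $n\ge16$, there is a permutation invariant, positively homogeneous $Q$, 1-Lipschitz with respect to $\|\cdot\|_\infty$, with the following property. If $m\ge2n^4$ and $c_0>4n^3$, then some sample of inputs of norm at most $b_x$ satisfies*
$$\mathcal R_{\mathcal S}(\mathcal H)\ge c\log(e|G|)\,\frac{b_xM_1M_2}{\sqrt m}.$$

Thus Theorem 4.2 is optimal, and convexity in Theorem 4.1 cannot be replaced by a Lipschitz condition.

## 5 Generalization Bounds for Weight Sharing and Local Filters

Replace the group translations by arbitrary fixed linear maps $T_1,\dots,T_n$, and call the resulting class $\mathcal H^T$. This includes the weight sharing and local filter models of [BC24]. Put $r_i=(\|T_gx_i\|)_{g\in[n]}$ and $b_T=\max_i\|r_i\|_\infty$.

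**Proposition 5.1.** *For every sample, $\mathcal R_{\mathcal S}(\mathcal H^T)\le C\,\Xi\,M_1M_2/\sqrt m$, where $\Xi$ may be chosen as follows.*

1. *If $Q$ is as in Theorem 4.1, then $\Xi=\omega(N)\,b_T$.*
2. *If in addition $\phi,\rho,\sigma$ are positively homogeneous, then $\Xi=\max_iN(r_i^*\odot\lambda)$.*
3. *If $Q$ is as in Theorem 4.2, then $\Xi=b_T\sqrt{\kappa\log(en/\kappa)}$, where $\kappa=\min\{n,\lceil\log(em)\rceil\}$.*

The proof is in Appendix D.

**Local filters.** Suppose that the $T_g$ extract patches and that each coordinate lies in at most $O_\Phi$ patches. Then $\|r_i\|^2\le O_\Phi b_x^2$. For top-$k$ pooling, part 2, the Cauchy–Schwarz inequality and (1) give
$$\Xi\le b_x\sqrt{(O_\Phi/k)\log(e^2n/k)}.$$
The case $k=n$ recovers the locality gain $\sqrt{O_\Phi/|G|}$ of [BC24].

**Maxima of linear functions.** Let $T_g$ place $x$ in the $g$-th of $n$ orthogonal blocks, and take $b_x=M_1=1$ and $M_2=\sqrt n$. Part 1 bounds the complexity of the maximum of $n$ linear functions of norm at most one by $C\sqrt{n\log(en)/m}$.

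## 6 Conclusion

For large samples and unrestricted input dimension, the worst-case Rademacher complexity is $b_xM_1M_2/\sqrt m$ times a factor determined by the pooling. This factor has order $1$ for averaging, $\sqrt{\log(e|G|)}$ for the maximum, and $\log(e|G|)$ for the worst homogeneous Lipschitz pooling.

The universal constants have not been optimized, and [BC24] states a smaller constant in the case that it covers. The results do not address deeper networks, infinite groups or nonhomogeneous $Q$. Whether $\omega(N)$ is the right factor for every individual norm and group is also not determined here.

## References

- [AAV18] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
- [AK21] I. Attias, A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763.
- [Aus18] T. Austin. Measure concentration and the weak Pinsker property. Publ. Math. IHÉS, 2018.
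- [BC24] A. Behboodi, G. Cesa. On the sample complexity of one hidden layer networks with equivariance, locality and weight sharing. arXiv:2411.14288.
- [Ber71] T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.
- [Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [CW16] T. Cohen, M. Welling. Group equivariant convolutional networks. ICML, 2016.
- [Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.
- [EM22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709.
- [GRS18] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- [KT59] A. Kolmogorov, V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk, 1959.
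- [Liu25] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
- [Mau16] A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.
- [NTS15] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
- [SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge, 2014.
- [Sha26] O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.
- [Tal14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- [VSS22] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022. arXiv:2202.06233.

## A Mathematical Preliminaries

Write $\mathrm{Ent}$ for Shannon entropy and $\mathrm{KL}$ for relative entropy. On a finite set, the Gibbs variational formula states that
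$$\log\mathbb E_\nu e^f=\max_\eta\{\mathbb E_\eta f-\mathrm{KL}(\eta\|\nu)\}.\tag{3}$$
Take $\nu$ uniform on $\{\pm1\}^m$ and $f(\epsilon)=\langle\mathbb E_\eta\epsilon,\epsilon\rangle$. Since $\cosh t\le e^{t^2/2}$, every law $\eta$ on $\{\pm1\}^m$ satisfies
$$\|\mathbb E_\eta\epsilon\|^2\le2\big(m\log2-\mathrm{Ent}(\eta)\big).\tag{4}$$

A real random variable $\zeta$ is *$v$-subgaussian* if $\mathbb Ee^{t\zeta}\le e^{vt^2/2}$ for all real $t$. This implies $\mathbb E\zeta^2\le v$. Averaging over a Gaussian $t$ of variance $1/2$ gives
$$\mathbb Ee^{\zeta^2/4}\le(1-v/2)^{-1/2}\le e^{v/2}\qquad(v\le1).\tag{5}$$
By rescaling and Jensen's inequality, any $n$ variables that are $v$-subgaussian satisfy
$$\mathbb E\max_g\zeta_g^2\le4v\log(2n).\tag{6}$$

Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions on $[-1,1]$ that vanish at zero. It is compact in the supremum norm. For $0<\delta\le1$, it has a partition into at most $e^{C/\delta}$ cells of diameter at most $\delta$ [KT59].

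**Lemma A.1.** *Let $\nu$ be a probability measure on a finite set, and let $V$ map that set into a Euclidean space. There is a finite mixture representation $\nu=\sum_ap_a\nu_a$ such that*
$$\sum_ap_a\mathrm{KL}(\nu_a\|\nu)\le\frac12\sum_ap_a\|\mathbb E_{\nu_a}V-\mathbb E_\nu V\|^2,$$
*and $\langle\theta,V-\mathbb E_{\nu_a}V\rangle$ is $\|\theta\|^2$-subgaussian under $\nu_a$ for all $a$ and $\theta$.*

*Proof.* Put $\Psi(\eta)=\mathrm{Ent}(\eta)+\frac12\|\mathbb E_\eta V\|^2$. Every mixture $\mu=\sum_ap_a\mu_a$ satisfies
$$\sum_ap_a\Psi(\mu_a)-\Psi(\mu)=\sum_ap_a\Big[\tfrac12\|\mathbb E_{\mu_a}V-\mathbb E_\mu V\|^2-\mathrm{KL}(\mu_a\|\mu)\Big].\tag{7}$$
The convex hull of the graph of $\Psi$ is compact. Hence some finite representation of $\nu$, with all $p_a>0$, maximizes $\sum_ap_a\Psi(\nu_a)$. Comparing it with the trivial representation proves the first assertion.

Fix a component $\mu=\nu_a$ and a law $\eta\ll\mu$. For small $t>0$, the measure $\mu_t=(\mu-t\eta)/(1-t)$ is a probability measure, and $\mathrm{KL}(\mu_t\|\mu)=O(t^2)$. By maximality, (7) is nonpositive for the mixture $\mu=t\eta+(1-t)\mu_t$. Dividing by $t$ and letting $t\downarrow0$ gives
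$$\tfrac12\|\mathbb E_\eta V-\mathbb E_\mu V\|^2\le\mathrm{KL}(\eta\|\mu).$$
By (3), $\log\mathbb E_\mu e^{\langle\theta,V-\mathbb E_\mu V\rangle}\le\sup_y\{\langle\theta,y\rangle-\frac12\|y\|^2\}=\frac12\|\theta\|^2$. ∎

## B Proof of Main Theorems

### B.1 Reduction to One Channel

Put $x_{ig}=T_gx_i/b_x$ and $z_i(w)=(\langle w,x_{ig}\rangle)_g$. For a scalar function $f$ and $t>0$, write $f_t(s)=f(ts)/t$. For a nonzero filter $w_j$, let $t=b_x\|w_j\|$. The homogeneity of $Q$ gives
$$P(\sigma(w_j\circledast x_i))=t\,\phi_t\Big(Q\big((\rho\circ\sigma)_t(z_i(w_j/\|w_j\|))\big)\Big).$$
The restrictions of $\pm\phi_t$ and $(\rho\circ\sigma)_t$ to $[-1,1]$ belong to $\mathrm{Lip}$. Under the hypotheses of either theorem, $|Q|\le1$ on $[-1,1]^n$. In the convex case this uses $Q(z)\ge-Q(-z)\ge-N(z)$. Since $\sum_j|u_j|\|w_j\|\le M_1M_2$,
$$\mathcal R_{\mathcal S}(\mathcal H)\le\frac{b_xM_1M_2}m\,\mathbb E\max_{\|w\|\le1,\ \alpha,\beta\in\mathrm{Lip}}\ \sum_i\epsilon_i\,\alpha\big(Q(\beta(z_i(w)))\big).$$

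Choose a maximizer $(w,\alpha,\beta)$ for each $\epsilon$, and regard it from now on as a function of $\epsilon$. Set
$$z_i=z_i(w),\qquad y_i=Q(\beta(z_i)),\qquad Y_i=\alpha(y_i)\in[-1,1].$$
It remains to bound $\mathbb E\langle\epsilon,Y\rangle$.

For $k\ge1$, let $\delta_k=2^{-3k/2}$, and partition $\mathrm{Lip}$ as in Appendix A with diameter $\delta_k$. Let $\Lambda_k$ be the pair of cells containing $\alpha$ and $\beta$. Then
$$\sum_{k\ge1}4^{-k}\,\mathrm{Ent}(\Lambda_k)\le C,\qquad\sum_{k\ge1}4^k\delta_k^2=1.\tag{8}$$
Finally, define the deterministic matrices
$$A=\frac1{mn}\sum_{i,g}x_{ig}x_{ig}^\top,\qquad R_k=4^k(I+4^kA).$$
Let $(e_r)$ be an orthonormal eigenbasis of $A$, with eigenvalues $a_r\ge0$. Note that $\sum_ra_r\le1$.

The next two subsections use only (8) and the bounds $\|w\|\le1$ and $\|x_{ig}\|\le1$.

### B.2 A Chaining Inequality

**Lemma B.1.** *On an extension of the probability space, there is an increasing sequence of finite $\sigma$-fields $\mathcal F_k$, with $\mathcal F_0$ trivial, that has the following properties. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $\bar w_k=\mathbb E_kw$.*

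*(a) For $k\ge1$, the variable $\Lambda_k$ is $\mathcal F_k$-measurable, and $\langle\theta,w-\bar w_k\rangle$ is $\langle\theta,R_k^{-1}\theta\rangle$-subgaussian given $\mathcal F_k$ for every $\theta$.*

*(b) If $K\ge1$ and $4^K\ge m$, then*
$$\mathbb E\langle\epsilon,Y\rangle\le C\Big(\mathbb E\|Y\|^2+\sum_{k=1}^K4^k\,\mathbb E\|Y-\mathbb E_kY\|^2\Big)^{1/2}.$$

*Proof.* Given $\mathcal F_{k-1}$, let $\mathcal F_k^-$ be generated by $\mathcal F_{k-1}$ and $\Lambda_k$. On each atom of $\mathcal F_k^-$, apply Lemma A.1 to the conditional law $\nu$ of $\epsilon$, with $V=R_k^{1/2}w$. Draw an index $J_k$ that equals $a$ with probability $p_a\nu_a(\epsilon)/\nu(\epsilon)$. Let $\mathcal F_k$ be generated by $\mathcal F_k^-$ and $J_k$. The conditional law of $\epsilon$ given $\mathcal F_k$ is $\nu_{J_k}$, which proves (a).

Put $\Delta_k=\bar w_k-\bar w_{k-1}$ and $I_k=\mathrm{Ent}(\epsilon\mid\mathcal F_{k-1})-\mathrm{Ent}(\epsilon\mid\mathcal F_k)$. Lemma A.1 and the orthogonality of martingale increments give
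$$I_k\le\mathrm{Ent}(\Lambda_k)+\tfrac12\mathbb E\big\|R_k^{1/2}(\bar w_k-\mathbb E[w\mid\mathcal F_k^-])\big\|^2\le\mathrm{Ent}(\Lambda_k)+\tfrac12\mathbb E\|R_k^{1/2}\Delta_k\|^2.$$
Moreover,
$$\sum_k4^{-k}\,\mathbb E\|R_k^{1/2}\Delta_k\|^2=\sum_{k,r}(1+4^ka_r)\,\mathbb E\langle e_r,\Delta_k\rangle^2.$$
The terms with $4^ka_r\le4$ sum to at most $5\sum_k\mathbb E\|\Delta_k\|^2\le5$. If $4^ka_r>4$, then $k\ge2$, and (a) at level $k-1$ gives
$$(1+4^ka_r)\,\mathbb E\langle e_r,\Delta_k\rangle^2\le\frac{1+4^ka_r}{4^{k-1}(1+4^{k-1}a_r)}\le16\cdot4^{-k}.$$
For fixed $r$, these terms sum to at most $6a_r$. The whole sum is therefore at most $11$. Together with (8), this proves $\sum_k4^{-k}I_k\le C$.

Let $\mu_k=\mathbb E_k\epsilon$. By (4), $\mathbb E\|\mu_k\|^2\le2\sum_{l\le k}I_l$. Hence
$$\sum_{k\ge1}4^{-k}\,\mathbb E\|\mu_k\|^2\le\frac83\sum_{l\ge1}4^{-l}I_l\le C.\tag{9}$$
Expanding $Y$ into martingale increments gives
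$$\mathbb E\langle\epsilon,Y\rangle=\mathbb E\langle\mu_1,Y\rangle+\sum_{k=1}^{K-1}\mathbb E\langle\mu_{k+1},Y-\mathbb E_kY\rangle+\mathbb E\langle\epsilon,Y-\mathbb E_KY\rangle.$$
Part (b) follows from the Cauchy–Schwarz inequality, (9), and $4^{-K}\|\epsilon\|^2\le1$. ∎

By (a), $\mathbb E\|w-\bar w_k\|^2\le\operatorname{Tr}R_k^{-1}$, which is summable in $k$. Thus $\bar w_k\to w$ almost surely.

### B.3 A Square Function Estimate

Define the random seminorms $D_k$ and $S$ by
$$D_k(x)^2=\langle x,w-\bar w_k\rangle^2+\mathbb E_k\langle x,w-\bar w_k\rangle^2,\qquad S(x)^2=\sum_{k\ge1}4^kD_k(x)^2.$$
For an integer $s\ge1$, let $\Pi_k$ project onto the span of those $e_r$ with $4^ka_r\le4^{-s}$, and put
$$v_k(x)=\langle x,(I-\Pi_k)(I+4^kA)^{-1}x\rangle.$$
Neither the filtration nor $S$ depends on $s$.

**Lemma B.2.** *The following statements hold.*

*(a) For every $s\ge1$,*
$$\frac1{mn}\sum_{i,g}\sum_{k\ge1}4^k\,\mathbb ED_k(\Pi_kx_{ig})^2\le3\cdot4^{-s}.$$

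*(b) For every $s\ge1$ and $\|x\|\le1$, one has $v_k(x)\le1$ and $\sum_kv_k(x)\le s+2$. For $l\ge k$, the variable $2^l\langle(I-\Pi_k)x,w-\bar w_l\rangle$ is $v_k(x)$-subgaussian given $\mathcal F_l$.*

*(c) For a universal constant $C_0$,*
$$\frac1{mn}\sum_{i,g}\mathbb E\exp\big(S(x_{ig})^2/C_0\big)\le C.$$

*Proof.* (a) The left side equals
$$2\sum_r\ \sum_{k:\,4^ka_r\le4^{-s}}4^ka_r\,\mathbb E\langle e_r,w-\bar w_k\rangle^2\le\frac83\,4^{-s}\sum_r\mathbb E\langle e_r,w\rangle^2\le3\cdot4^{-s}.$$

(b) In the eigenbasis,
$$v_k(x)=\sum_r\langle x,e_r\rangle^2\,\frac{\mathbf 1\{4^ka_r>4^{-s}\}}{1+4^ka_r}\le1.$$
For fixed $r$, at most $s$ indices $k$ satisfy $4^{-s}<4^ka_r\le1$. The fractions with $4^ka_r>1$ sum to at most $4/3$. This bounds $\sum_kv_k(x)$. The last assertion follows from Lemma B.1(a) and $4^lR_l^{-1}\preceq(I+4^kA)^{-1}$.

(c) Fix $s$ and $x$ with $\|x\|\le1$, and write $x^{(k)}=(I-\Pi_k)x$. Then $S(x)\le U(x)+V(x)$, where
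$$U(x)^2=\sum_k4^kD_k(\Pi_kx)^2,\qquad V(x)^2=\sum_k4^kD_k(x^{(k)})^2.$$
For $l\ge0$, put
$$\zeta_{k,l}=2^{k+l}\langle x^{(k)},\Delta_{k+l+1}\rangle,\qquad W_l=\Big(\sum_{k\ge1}\zeta_{k,l}^2\Big)^{1/2}.$$
The variable $\zeta_{k,l}$ is $\mathcal F_{k+l+1}$-measurable. By (b) and conditional Jensen, it is $v_k(x)$-subgaussian given $\mathcal F_{k+l}$. Applying (5) successively in $k$, and then monotone convergence, gives
$$\mathbb Ee^{W_l^2/4}\le e^{(s+2)/2}.$$
By convexity, the same bound holds for $W=\sum_{l\ge0}2^{-l-1}W_l$.

Since $2^k\langle x^{(k)},w-\bar w_k\rangle=\sum_{l\ge0}2^{-l}\zeta_{k,l}$, Minkowski's inequality gives
$$\sum_k4^k\langle x^{(k)},w-\bar w_k\rangle^2\le4W^2.$$
By (b), the conditional variance terms in $V(x)^2$ sum to at most $s+2$. Thus $V(x)^2\le4W^2+s+2$, and $\mathbb Ee^{V(x)^2/16}\le e^{s+2}$.

Now draw $X$ uniformly from the $mn$ vectors $x_{ig}$, independently of everything else. By (a) and Markov's inequality,
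$$\mathbb P\big(S(X)>1+\sqrt{32(s+1)}\big)\le\mathbb P(U(X)>1)+\mathbb P\big(V(X)^2>32(s+1)\big)\le3\cdot4^{-s}+e^{-s}.$$
This holds for every integer $s\ge1$. Integrating the tail proves (c). ∎

Put $S_i=(S(x_{ig}))_g$ and $Z_i=\frac1n\sum_g\exp(S(x_{ig})^2/C_0)\ge1$. The $j$-th largest entry of $S_i$ satisfies $j\exp((S_i^*)_j^2/C_0)\le nZ_i$. Also, $\log(nZ_i/j)\le(1+\log Z_i)\lambda_j^2\le Z_i\lambda_j^2$. Therefore
$$S_i^*\le\sqrt{C_0Z_i}\,\lambda\ \ \text{entrywise},\qquad\sum_i\mathbb EZ_i\le Cm.\tag{10}$$

### B.4 Convex Pooling (Theorem 4.1)

Choose a subgradient $q_i$ of $Q$ at $\beta(z_i)$, as a function of $\epsilon$. A convex, positively homogeneous function is subadditive, so $\langle q_i,v\rangle\le Q(v)\le N(v)$ for all $v$. Since $N$ is invariant under sign changes,
$$\sum_g|q_{ig}||v_g|\le N(v),\qquad\text{and in particular}\quad\sum_g|q_{ig}|\le1.\tag{11}$$

Fix $k\ge1$. Let $\epsilon'$ be a conditionally independent copy of $\epsilon$ given $\mathcal F_k$, and use primes for quantities evaluated at $\epsilon'$. Since $\Lambda_k'=\Lambda_k$, both $\|\alpha-\alpha'\|_\infty$ and $\|\beta-\beta'\|_\infty$ are at most $\delta_k$. By exchangeability,
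$$\mathbb E(Y_i-\mathbb E_kY_i)^2=\tfrac12\mathbb E(Y_i-Y_i')^2\le\mathbb E(y_i-y_i')^2+\delta_k^2=2\,\mathbb E(y_i-y_i')_+^2+\delta_k^2.$$
Convexity and (11) give
$$y_i-y_i'\le\langle q_i,\beta(z_i)-\beta'(z_i')\rangle\le\sum_g|q_{ig}|\,|\langle x_{ig},w-w'\rangle|+\delta_k.$$
Given $\epsilon$ and $\mathcal F_k$, the vector $q_i$ is fixed, and the second moment of $\langle x,w-w'\rangle$ is $D_k(x)^2$. The conditional Minkowski inequality therefore gives
$$\mathbb E(Y_i-\mathbb E_kY_i)^2\le4\,\mathbb E\Big(\sum_g|q_{ig}|D_k(x_{ig})\Big)^2+5\delta_k^2.$$

The subgradient $q_i$ does not depend on $k$. Minkowski's inequality in the index $k$, followed by (11), yields
$$\sum_k4^k\Big(\sum_g|q_{ig}|D_k(x_{ig})\Big)^2\le\Big(\sum_g|q_{ig}|S(x_{ig})\Big)^2\le N(S_i)^2.\tag{12}$$
By (10), $N(S_i)^2\le C_0Z_i\,\omega(N)^2$. Summing over $i$ and using (8) and (10),
$$\sum_k4^k\,\mathbb E\|Y-\mathbb E_kY\|^2\le Cm\,\omega(N)^2+5m.$$
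Since $\|Y\|^2\le m$ and $\omega(N)\ge1$, Lemma B.1(b) gives $\mathbb E\langle\epsilon,Y\rangle\le C\omega(N)\sqrt m$. Appendix B.1 and (2) complete the proof. ∎

### B.5 General Pooling (Theorem 4.2)

With the same conditional copy, $|Y_i-Y_i'|\le\|z_i-z_i'\|_\infty+2\delta_k$. Hence
$$\mathbb E(Y_i-\mathbb E_kY_i)^2\le4\,\mathbb E\max_g\langle x_{ig},w-\bar w_k\rangle^2+4\delta_k^2.\tag{13}$$
The $T_g$ form an orthogonal group, so $T_gAT_g^\top=A$. Every function of $A$ therefore commutes with $T_g$, and $v_k(x_{ig})$ does not depend on $g$. Denote its value by $v_{ik}$.

Take $s=\lceil\log(en)\rceil$, so that $4^s\ge n$. Split $x_{ig}$ into $\Pi_kx_{ig}$ and $(I-\Pi_k)x_{ig}$. For the first part, bound the maximum by a sum. For the second, apply (6) and Lemma B.2(b). This gives
$$4^k\,\mathbb E\max_g\langle x_{ig},w-\bar w_k\rangle^2\le2\sum_g4^k\,\mathbb ED_k(\Pi_kx_{ig})^2+8v_{ik}\log(2n).$$
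By Lemma B.2(a) and (b), the sum over $i$ and $k$ is at most
$$6m+8m(s+2)\log(2n)\le Cm\log^2(en).$$
Now (13), (8) and Lemma B.1(b) give $\mathbb E\langle\epsilon,Y\rangle\le C\sqrt m\log(en)$. ∎

## C Lower Bounds on the Rademacher Complexity

By homogeneity, assume $b_x=M_1=M_2=1$. Use one hidden channel, with $u_1=1$. Both constructions use input channels $0,1,\dots,B$, and all unspecified channels are zero. Channel $0$ supplies an offset that depends on the input. Write $\chi$ for the indicator of the identity element of $G$.

### C.1 Proof of Theorem 4.3

Assign distinct right cosets $C_y=G_0g_y$ to the nonzero vectors $y\in\{0,1\}^d$, and set $C_0=\emptyset$. This is possible because $2^d-1\le[G:G_0]$. For $i\in[d]$, put $E_i=\bigcup_{y:\,y_i=0}C_y$. Let $B=\lceil m/d\rceil$, so that $n\le B\le2m/d$.

For $(j,i)\in[B]\times[d]$, define an input $x^{j,i}$ by
$$\text{channel }0:\ -\frac{\mathbf 1_{E_i}}{\sqrt{2B}},\qquad\text{channel }j:\ \frac{\mathbf 1_{G_0}}{\sqrt{2|G_0|}}.$$
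Its squared norm is at most $n/(2B)+1/2\le1$. Given labels $y^1,\dots,y^B\in\{0,1\}^d$, define a filter $w$ by
$$\text{channel }0:\ \frac{\chi}{\sqrt2},\qquad\text{channel }j:\ g\mapsto\frac{\mathbf 1_{C_{y^j}}(g^{-1})}{\sqrt{2B|G_0|}}\quad(j\in[B]).$$
Then $\|w\|\le1$. For every $y$,
$$\sum_{g'}\mathbf 1_{C_y}(g'^{-1})\,\mathbf 1_{G_0}(gg')=|C_y\cap G_0g|=|G_0|\,\mathbf 1_{C_y}(g).$$
Consequently,
$$w\circledast x^{j,i}=\frac{\mathbf 1_{C_{y^j}}-\mathbf 1_{E_i}}{2\sqrt B}.$$
The set $C_{y^j}$ is contained in $E_i$ if $y^j_i=0$, and is disjoint from $E_i$ otherwise. After the ReLU and the pooling, the output is thus $\tau y_i^j$, where
$$\tau=\frac{N(\mathbf 1_{G_0})}{2\sqrt B}\ge\tfrac13N(\mathbf 1_{G_0})\sqrt{d/m}.$$
Keep any $m$ of the $Bd$ inputs. Choosing the label $1$ exactly where the Rademacher sign is positive gives $\mathcal R_{\mathcal S}(\mathcal H)\ge\tau/2$. ∎

### C.2 Proof of Theorem 4.4

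**Encoding signs at several scales.** Let $L=\lfloor\frac13\log_2(n/2)\rfloor\ge1$ and $m_0=L4^L\le n/2$. Identify $G$ with $[n]$. Inside $\{3,\dots,n\}$, choose disjoint blocks of $2^L$ coordinates, with $4^k$ blocks at level $k$ for each $k\in[L]$. They occupy at most $\frac43\,8^L\le2n/3\le n-2$ coordinates.

Let $\mathcal V$ consist of the vectors that vanish outside the blocks and have exactly one nonzero entry in each block, equal to $2^{-k}/\sqrt L$ at level $k$. These are unit vectors. A position in a block encodes $L$ signs. Thus $\mathcal V$ is in bijection with the set of all sign arrays $(s_{k,a})$, where $k\in[L]$ and $a\in[L4^k]$.

For each $k$, fix a map $a_k:[m_0]\to[L4^k]$ whose fibers have size $4^{L-k}$. Define
$$F_i(v)=\frac1{4\sqrt L}\sum_{k=1}^L2^{-k}s_{k,a_k(i)}(v),\qquad i\in[m_0].$$
Then $|F_i|\le1/4$. If $v$ and $v'$ first differ at level $k$, then
$$|F_i(v)-F_i(v')|\le2^{-k}/\sqrt L=\|v-v'\|_\infty.$$

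**The pooling.** Put $b_i=(2n,\,n+i,\,n-2,\,n-3,\dots,1)$. Each vector $b_i+v$ is nonnegative and nonincreasing, with supremum norm $2n$. Such vectors with different $i$ are at supremum distance at least $1$. Hence $Q_0(b_i+v)=F_i(v)$ defines a 1-Lipschitz function on this finite set. By McShane's extension theorem and truncation, it extends to a function $Q_0:\mathbb R^n\to[-1,1]$ that is 1-Lipschitz for $\|\cdot\|_\infty$. Set $Q(0)=0$ and
$$Q(z)=\frac{\|z\|_\infty}{6n}\,Q_0\Big(\frac{2n\,z^*}{\|z\|_\infty}\Big)\qquad(z\ne0).$$
This function is permutation invariant and positively homogeneous, and $Q(b_i+v)=F_i(v)/3$.

Rearrangement is 1-Lipschitz for the supremum norm. If $0<t=\|z\|_\infty\le t'=\|z'\|_\infty$, then
$$|Q(z)-Q(z')|\le\frac t3\Big\|\frac{z^*}t-\frac{z'^*}{t'}\Big\|_\infty+\frac{t'-t}{6n}\le\Big(\frac23+\frac1{6n}\Big)\|z-z'\|_\infty.$$
The case $z=0$ is immediate, so $Q$ is 1-Lipschitz.

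**The sample.** Let $B=4n^3\ge\|b_i\|^2$. For $(j,i)\in[B]\times[m_0]$, let $x^{j,i}$ have $b_i/\sqrt{2B}$ in channel $0$ and $\chi/\sqrt2$ in channel $j$. Given $v_1,\dots,v_B\in\mathcal V$, let $w$ have $\chi/\sqrt2$ in channel $0$ and $g\mapsto v_j(g^{-1})/\sqrt{2B}$ in each channel $j$. All these vectors have norm at most one, and
$$w\circledast x^{j,i}=\frac{b_i+v_j}{2\sqrt B},\qquad h(x^{j,i})=\frac{F_i(v_j)}{6\sqrt B}.$$

Repeat each input $p=\lfloor m/(Bm_0)\rfloor$ times, and fill the rest of the sample with zeros. Since $m\ge2n^4\ge Bm_0$, one has $pBm_0\ge m/2$. Each sign $s_{k,a}(v_j)$ can be chosen freely, and it multiplies a sum of $p4^{L-k}$ Rademacher variables. By Khintchine's inequality,
$$m\,\mathcal R_{\mathcal S}(\mathcal H)\ge\frac{cB}{\sqrt{BL}}\sum_{k=1}^L2^{-k}\,L4^k\sqrt{p4^{L-k}}=cL\sqrt{pBm_0}\ge c\sqrt m\log(en).\qquad∎$$

## D Proofs for Weight Sharing and Local Filters (Proposition 5.1)

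**Part 1.** Appendices B.1–B.4 do not use the group structure. Apply them with $x_{ig}=T_gx_i/b_T$.

**Part 2.** Write $T_gx_i=r_{ig}x_{ig}$ with $\|x_{ig}\|\le1$, and put $z_i(w)=(r_{ig}\langle w,x_{ig}\rangle)_g$. By homogeneity, the reduction in Appendix B.1 holds with the prefactor $M_1M_2/m$, with $\beta=\rho\circ\sigma$, and with $\alpha=\pm\phi$. Let $\Lambda_k$ record this sign. The errors $\delta_k$ are then absent, and $|Y_i|\le N(r_i)\le\Xi$.

Apply Lemmas B.1 and B.2 to the vectors $x_{ig}$. The argument of Appendix B.4 gives (12) with $N(r_i\odot S_i)$ in place of $N(S_i)$. The vector $r_i\odot S_i$ is weakly majorized by $r_i^*\odot S_i^*$, and symmetric norms are monotone under weak majorization of nonnegative vectors [Bha97, Chapters II and IV]. By (10),
$$N(r_i\odot S_i)\le N(r_i^*\odot S_i^*)\le\sqrt{C_0Z_i}\;\Xi.$$
Lemma B.1(b) now gives $\mathbb E\langle\epsilon,Y\rangle\le C\,\Xi\sqrt m$.

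**Part 3.** Normalize as in part 1, and take $K=\lceil\log(em)\rceil$. Inequality (13) still holds. As $k$ ranges over $[K]$, the maxima in (13) can be attained using at most $\kappa$ distinct indices $g$. By (10) and (1),
$$\sum_{k\le K}4^k\max_g\langle x_{ig},w-\bar w_k\rangle^2\le\sum_{j\le\kappa}(S_i^*)_j^2\le C_0Z_i\,\kappa\log(e^2n/\kappa).$$
Take expectations, sum over $i$, and apply (13), (8) and Lemma B.1(b). ∎

## E Comparison with Other Existing Bounds

The table lists the factor multiplying $b_xM_1M_2/\sqrt m$ for group convolution, up to universal constants. Every entry in the last column allows arbitrary numbers of channels and Lipschitz activations.

| Pooling | Earlier bound | This paper |
|---|---|---|
| Generalized average | $1$, for homogeneous nonlinearities [BC24] | $1$ |
| Maximum | $\sqrt{c_1\log(mn)}\,\log m$, for ReLU [BC24] | $\sqrt{\log(en)}$, optimal |
| Homogeneous and $\ell_\infty$-Lipschitz, including the maximum | $\min\{\sqrt n,\ \sqrt{\log(mn)}\,\log m\}$, for one filter [Mau16, VSS22] | $\log(en)$, optimal over this class |

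Behboodi and Cesa also give a max pooling bound that does not involve $c_1$. It depends on the spectral norms of Gram matrices of transformed inputs, and its factor can be of order $\sqrt{m\log n}$.
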